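# LOCAL IMPROVEMENT FOR RESOURCE ALLOCATION PROBLEMS: WORST-CASE BOUNDS UNDER CONCAVE ORDERS

Claude

*Autonomous unpublished manuscript*

Federgruen and Groenevelt showed that an allocation in a polymatroid is optimal for a "concave" order if it cannot be improved by adding, deleting or exchanging one unit. We determine how many such improvements can occur in succession. With $n$ activities of at most $B$ units each, an improving sequence can visit a fraction $(nB+1)^{-O(1)}$ of all $(B+1)^n$ allocations. Without exchanges, the longest sequence has $\Theta(B^{\lceil n/2\rceil})$ moves for fixed $n$, and $2^{\lceil n/2\rceil+1}+2^{\lfloor n/2\rfloor+1}+O(n)$ moves for $B=1$. The examples have diminishing marginal returns and only simple upper bounds as constraints. In contrast, sequences have length polynomial in $nB$ if the order is strongly concave, or if it is concave without ties and every addition and deletion is a best one.

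---

Consider the allocation of discrete resource units to a set $E=\{1,\ldots,n\}$ of activities, with the objective given by a complete order $R$:

$$\text{find } z\in F \text{ that is maximal with respect to } R,\qquad F\subseteq Q=\{0,\ldots,B\}^E.$$

Federgruen and Groenevelt (1986) introduced three conditions of increasing strength on $R$: weak concavity, concavity and strong concavity. For a polymatroid $F$, they proved that the first makes the greedy, or marginal allocation, procedure optimal. The second also makes every local optimum global (their Theorem 3).

The latter result validates another method. Start from any feasible allocation, and add, delete or exchange one unit whenever this gives an improvement. The method can revise an existing plan, and it never needs to identify a best move. For separable concave objectives it stops after $O(n^2B^2)$ moves, compared with at most $nB$ steps for the greedy procedure. This raises two questions:

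(a) Can the local optimality theorem be strengthened to a polynomial bound on the number of moves, for all concave orders?

(b) If not, how far does concavity restrict the length of an improving sequence?

The answer to (a) is no. The answer to (b) depends on the moves allowed. With additions and deletions only, the longest sequence has roughly the square root of the number of points of $Q$ (for $B=1$, or for fixed $n$ and large $B$). We determine its length up to an additive $O(n)$ when $B=1$, and up to a constant factor when $n$ is fixed. With exchanges, concavity saves at most a factor polynomial in $nB$ over complete enumeration.

Long improving sequences are familiar from the example of Klee and Minty (1972). Horn, Goldberg and Deb (1994) constructed unimodal functions on the cube whose ascents double in length with every two variables. Our first example follows this doubling pattern. Schäffer and Yannakakis (1991) obtained exponential sequences for weighted cut functions, which are submodular quadratics but can have local optima that are not global. Kaznatcheev, Cohen and Jeavons (2020) related the length of ascents to the interaction graph of the objective. These constructions do not enforce concavity of the order, which makes the comparison of two activities independent of the allotments to all others.

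On the positive side, separable concave objectives admit algorithms much faster than marginal allocation (Groenevelt 1991, Hochbaum 1994). Local optimality theorems and analyses of steepest ascent are available for M-concave functions and their ordinal relatives (Murota 2003, Murota and Shioura 2003, and Fujishige, Kojima and Yokote 2024). We know of no earlier nontrivial bound, upper or lower, on arbitrary improving sequences for concave orders.

Section 1 contains notation and two preliminary lemmas. Section 2 treats additions and deletions, and Section 3 treats exchanges. Section 4 gives two conditions under which sequences are short. Section 5 discusses the scope of the results and some open problems.

## 1. Notation and Preliminaries

Let $\mathbf N$ be the set of nonnegative integers, $e^i$ the $i$th unit vector and $z(S)=\sum_{i\in S}z_i$. Throughout, $B\ge1$. A *polymatroid* is a set $\{z\in\mathbf N^E: z(S)\le V(S),\ S\subseteq E\}$ with $V$ integer-valued, normalized, nondecreasing and submodular. The box $Q$ is the polymatroid with $V(S)=B|S|$.

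Following Federgruen and Groenevelt, we call a complete order $R$ on $\mathbf N^E$ (ties are allowed) *concave* if the following hold for all $y\ge x$ and $i,j\in E$:

- (R1) $x\ge_R x+e^i$ implies $y\ge_R y+e^i$;
- (R2) the same, with both comparisons strict;
- (R3) when $y_i=x_i$, $x+e^i\ge_R x+e^j$ implies $y+e^i\ge_R y+e^j$;
- (R4) the same, with both comparisons strict.

A concave order is *strongly concave* if, in addition,

- (R5) when $y_i=x_i$, $x+e^i\ge_R x$ implies $y+e^i\ge_R y$;
- (R6) the same, with both comparisons strict.

We often use (R1) in contrapositive form: if $y+e^i>_Ry$, then $x+e^i>_Rx$ for all $x\le y$.

A *move* from $z$ is an *addition* $z+e^i$, a *deletion* $z-e^j$, or an *exchange* $z+e^i-e^j$. An *improving sequence* is a sequence of feasible points, each obtained from its predecessor by a move and strictly preferred to it. Its *length* is the number of moves.

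A *unit* is a pair $(i,a)$ with $i\in E$ and $1\le a\le B$. A point $z$ *holds* $(i,a)$ if $a\le z_i$. Thus an addition to activity $i$ adds the unit $(i,z_i+1)$, and a deletion removes $(i,z_i)$.

**Lemma 1** (Ranking of units). *If $R$ is concave, there is a linear order $\prec$ on the units such that*

(i) *$(i,a)\prec(i,a+1)$ for $a<B$, and*

(ii) *if $x\in\mathbf N^E$, $x+e^i,x+e^j\in Q$ and $x+e^i>_Rx+e^j$, then $(i,x_i+1)\prec(j,x_j+1)$.*

**Proof.** Start at $v=0$. Among the $k$ with $v_k<B$, choose one for which $v+e^k$ is best, list the unit $(k,v_k+1)$, and increase $v_k$ by one. Repeat until all units are listed. Clearly (i) holds.

Suppose (ii) fails, and let $v$ be the point at which $(j,x_j+1)$ was listed. Then $v_j=x_j$, $v_i\le x_i<B$ and $v+e^j\ge_Rv+e^i$. Let $y$ be the componentwise maximum of $v$ and $x$. Since $y_j=v_j$, (R3) gives $y+e^j\ge_Ry+e^i$. Since $y_i=x_i$, (R4) gives $y+e^i>_Ry+e^j$, a contradiction. ∎

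The words *earlier* and *later*, when applied to units, refer to this list.

Our examples are real functions $r$ on $Q$. Write $\Delta_ir(x)=r(x+e^i)-r(x)$ when both points lie in $Q$. The examples satisfy the following conditions wherever the terms are defined:

- (D1) $\Delta_ir(y)\le\Delta_ir(x)$ for $y\ge x$;
- (D2) $\Delta_ir(x)>\Delta_jr(x)$ for $i<j$.

Thus marginal returns diminish, and the activities have the same priority order at every point.

**Lemma 2** (Extension). *If $r$ satisfies* (D1) *and* (D2), *then the order it induces on $Q$ extends to a concave order on $\mathbf N^E$.*

**Proof.** Put $\bar z_i=\min(z_i,B)$. Prefer points with smaller overflow $z(E)-\bar z(E)$, and compare points of equal overflow by $r(\bar z)$.

If $x_i\ge B$, then $x>_Rx+e^i$. Otherwise these two points are compared by the sign of $\Delta_ir(\bar x)$. Hence (D1) gives (R1) and (R2).

Now compare $x+e^i$ with $x+e^j$, where $i\ne j$. If $x_i$ and $x_j$ are both below $B$, the smaller index wins by (D2). If exactly one is below $B$, that activity wins. If neither is, there is a tie. Increasing components other than $x_i$ never makes the outcome less favorable to $i$. This gives (R3) and (R4). ∎

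## 2. Sequences of Additions and Deletions

We first give the example.

**Theorem 1.** *For all $n$ and $B$, there is a quadratic polynomial $r$ with integer coefficients that satisfies* (D1) *and* (D2) *and has an improving sequence in $Q$, starting at $0$, of at least $(B+1)^{\lceil n/2\rceil}-1$ additions and deletions. For $B=1$, the length of this sequence is $H_n-\lceil n/2\rceil$, where*

$$H_n=2^{\lceil n/2\rceil+1}+2^{\lfloor n/2\rfloor+1}-4 .$$

**Proof.** We construct by induction a function $r_n$ whose second-order coefficients are nonpositive, so that (D1) holds. With it we construct a sequence of length $T_n$ from $0$ to a point with total $\lceil n/2\rceil B$. Take $r_0=0$, $T_0=0$, and $r_1(z)=z$, $T_1=B$.

Given $r_n$, let $K$ be the least positive integer exceeding all values $|\Delta_kr_n(z)|$. Introduce a new first variable $a$ and a new last variable $b$. With $u=a+b-B$ and $s=\sum_kz_k$, define

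$$r_{n+2}(a,z,b)=r_n(z)+2K(nB+1)\,a-Ku(u+2s).$$

The new second-order coefficients are negative. Since $0\le s\le nB$,

$$\begin{aligned}
\Delta_ar_{n+2}&=-2Ku+K(2nB+1-2s)\ \ge\ -2Ku+K,\\
\Delta_kr_{n+2}&=-2Ku+\Delta_kr_n(z),\\
\Delta_br_{n+2}&=-2Ku-K(2s+1)\ \le\ -2Ku-K.
\end{aligned}\tag{1}$$

As $|\Delta_kr_n|<K$, (D2) follows.

The new sequence starts at $0$ and raises $b$ to $B$. These additions improve because $s=0$ and $u\le-1$ before each of them. Now $u=0$, so the old sequence can be run on $z$. Then repeat the following steps $B$ times.

1. Increase $a$ by one. This improves because $\Delta_ar_{n+2}>0$ when $u=0$.
2. Delete all units of $z$. These moves improve because $\Delta_kr_{n+2}<0$ when $u=1$.
3. Decrease $b$ by one. This improves because $\Delta_br_{n+2}<0$ when $u=0$.
4. Run the old sequence on $z$ again.

The final total is $\lceil n/2\rceil B+B$, and

$$T_{n+2}=(B+1)T_n+3B+\lceil n/2\rceil B^2 .$$

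Both assertions about the length follow by induction. ∎

**Example 1.** For $n=3$ and $B=1$, the function is $z+8a-2u(u+2z)$ with $u=a+b-1$. The sequence of points $(a,z,b)$ is $000,001,011,111,101,100,110$, with values $-2,0,1,3,6,8,9$.

**Remark.** By (1), the coefficients have $O(n\log(nB+1))$ bits. For $B=1$, the sequence is generated by a *first-improvement* rule, which always takes the first feasible improving move in a fixed list. The list for $r_{n+2}$ is: increase $b$; the list for $r_n$; increase $a$; decrease $b$; decrease $a$. Induction and (1) show that this rule follows the sequence and finds no improvement at its end. Exchanges may be appended to the complete list without shortening the run.

We next show that the example is essentially the worst possible. In Lemmas 3 and 4, $R$ is concave, and we consider an improving sequence in $Q$ without exchanges.

**Lemma 3** (Turning points).

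(a) *If a unit $\beta$ is added and a unit $\gamma$ is subsequently deleted, with only deletions in between, then $\beta\prec\gamma$.*

(b) *If a unit $\delta$ is deleted and a unit $\alpha$ is subsequently added, with only additions in between, then $\alpha\prec\delta$.*

**Proof.** (a) Let the addition lead from $y-e^i$ to $y$, and the deletion from $y'\le y$ to $y'-e^j$. If $i=j$, then (R1) gives $y-e^i\ge_Ry$, which is false. So $i\ne j$.

Let $w$ be $y$ with its $j$th component lowered to $y'_j$. Then $y'\le w\le y$, and two applications of (R1) give

$$w-e^j\ge_Rw>_Rw-e^i.$$

Lemma 1, applied at $w-e^i-e^j$, yields $\beta=(i,w_i)\prec(j,w_j)=\gamma$.

(b) Let the deletion lead from $x+e^j$ to $x$, and the addition from $x'\ge x$ to $x'+e^i$. Again (R1) gives $i\ne j$. Let $w$ be $x$ with its $i$th component raised to $x'_i$. Then $x\le w\le x'$, so $w+e^i>_Rw\ge_Rw+e^j$. Apply Lemma 1 at $w$. ∎

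**Lemma 4.**

(a) *Two additions of the same unit $\alpha$ occur at points that differ in a unit earlier than $\alpha$.*

(b) *Two deletions of the same unit $\delta$ occur at points that differ in a unit later than $\delta$.*

**Proof.** (a) The unit $\alpha$ is deleted between the two additions. Let $\gamma\preceq\alpha$ be the earliest unit deleted between them. Let $\beta$ be the unit added by the last addition before such a deletion of $\gamma$. By Lemma 3, $\beta\prec\gamma$. Hence $\beta\neq\alpha$, and $\beta$ is added strictly between the two additions of $\alpha$. By the choice of $\gamma$, it is not deleted between them. So it is absent at the first and held at the second.

(b) Let $\alpha\succeq\delta$ be the latest unit added between the two deletions. The last deletion before such an addition removes a unit $\gamma\succ\alpha$, by Lemma 3. This unit is deleted strictly between the two deletions of $\delta$ and is not added between them. So it is held at the first and absent at the second. ∎

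**Theorem 2.** *Let $R$ be concave. An improving sequence of additions and deletions in $Q$ has length at most $3n^22^nB^{\lceil n/2\rceil}$. If $B=1$, it has length at most $H_n+n$.*

**Proof.** First let $B=1$. By Lemma 4, the $p$th unit in the list is added at most $2^{p-1}$ times and deleted at most $2^{n-p}$ times. Its additions and deletions alternate. The length is therefore at most

$$\sum_{p=1}^n\bigl(2\min(2^{p-1},2^{n-p})+1\bigr)=H_n+n.$$

For general $B$, put $h=\lceil n/2\rceil$. At most $nB$ additions have no deletion before them. Consider any other addition, say of $\alpha=(i,z_i+1)$ at the point $z$. Let $\delta$ be the unit most recently deleted, and let $j$ be its activity.

By Lemma 3, every unit added since that deletion, including $\alpha$, is earlier than $\delta$. Consequently $\delta=(j,z_j+1)$ and $j\ne i$, and no unit later than $\delta$ has changed since the deletion. Define

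$$\begin{aligned}
I&=\{k: z\text{ lacks a unit of activity }k\text{ earlier than }\alpha\},\\
J&=\{k: z\text{ holds a unit of activity }k\text{ later than }\delta\}.
\end{aligned}$$

Within an activity, the units held are earlier than the units lacking. Since $\alpha\prec\delta$, the sets $I$, $J$ and $\{i,j\}$ are pairwise disjoint. Thus $(1+|I|)+(2+|J|)\le n+1$, and one of the following cases applies.

*Case 1:* $1+|I|\le h$. The data $\alpha$, $I$ and $(z_k)_{k\in I}$ determine which units earlier than $\alpha$ are held. By Lemma 4(a), they identify the addition. There are at most $n2^{n-1}B^h$ choices of these data.

*Case 2:* $2+|J|\le h$. The data $\delta$, $J$ and $(z_k)_{k\in J}$ identify the preceding deletion, by Lemma 4(b). Together with $\alpha$ they identify the addition, because a run of additions adds each unit at most once. There are at most $n(n-1)2^{n-2}B^h$ choices.

Deletions outnumber additions by at most $nB$. The length is thus at most $3nB+n(n+1)2^{n-1}B^h\le3n^22^nB^h$. ∎

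In particular, for $n\ge5$ no concave order increases along a Hamiltonian path of the $n$-cube, as the objective of Klee and Minty does.

## 3. Sequences with Exchanges

Under (D2), an improving exchange always moves a unit to an activity of higher priority. It may therefore seem that exchanges cannot prolong a sequence by much. However, Lemma 3 no longer applies when an exchange separates an addition from a deletion. We show that this removes almost all of the restriction in Theorem 2.

Define the partial sums $P_i(z)=z_1+\cdots+z_i$. Write $x\trianglelefteq y$ if $x(E)=y(E)$ and $P_i(x)\le P_i(y)$ for all $i$. For zero-one vectors, this is the dominance order of Gale (1968).

**Lemma 5.** *Let $z^0,\ldots,z^L\in Q$ all have total $k$ or $k+1$. Suppose that $z^\tau\trianglelefteq z^\sigma$ holds for no $\sigma<\tau$. Then some function $r$ satisfying* (D1) *and* (D2) *has $r(z^0)<\cdots<r(z^L)$.*

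**Proof.** Let $f(z)$ be the largest $\tau$ with $z^\tau\trianglelefteq z$, or $-1$ if there is none. Then $f$ is nondecreasing with respect to $\trianglelefteq$, and $f(z^\sigma)=\sigma$ by hypothesis. Choose $\varepsilon>0$ with $\varepsilon\sum_iP_i(z)<1$ on $Q$, and put

$$r(z)=f(z)+\varepsilon\sum_iP_i(z)-(L+2)\bigl(z(E)-k\bigr)\bigl(z(E)-k-1\bigr).$$

Then $\sigma\le r(z^\sigma)<\sigma+1$.

For $i<j$ we have $x+e^j\trianglelefteq x+e^i$, with strict inequality in some partial sum. This gives (D2).

The first two terms of $r$ have a sum in $[-1,L+1)$, so the second differences of that sum are less than $2(L+2)$. Every second difference of the last term is $-2(L+2)$. This gives (D1). ∎

**Theorem 3.** *There is an absolute constant $c$ such that, for all $n$ and $B$, some function satisfying* (D1) *and* (D2) *has an improving sequence that visits at least*

$$(B+1)^n/(nB+1)^c$$

*points of $Q$. One may take $c=403$.*

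**Proof.** Put

$$q=\lceil4\log_{B+1}(nB+1)\rceil,\qquad \ell=72q+42,\qquad m=n-\ell .$$

Since $(B+1)^q\le(nB+1)^5$, we have $(B+1)^\ell\le(nB+1)^{402}$. If $m\le1$, the asserted number of points is at most one. So assume $m\ge2$. It suffices to construct a sequence of moves that satisfies the hypothesis of Lemma 5 and visits at least $(B+1)^m/(mB+1)$ points.

The first $m$ activities form the *main block*, which runs through all vectors of a fixed total in lexicographic order. The other $\ell$ activities record which step is in progress. Their purpose is to keep the intermediate points from being dominated by earlier ones.

*The main block.* Choose a total for which the set $W$ of vectors in $\{0,\ldots,B\}^m$ with that total has at least $(B+1)^m/(mB+1)$ members. List $W$ in increasing lexicographic order.

A *transfer* toward a target vector moves one unit from a component above its target to a component below its target. If consecutive members $v,v'$ of $W$ first differ in component $j$, pass from $v$ to $v'$ by at most $mB$ transfers. These involve only components $j,\ldots,m$. Give the $p$th transfer of this passage the *label* $(j,v_j,p)$. There are at most $(mB)^2$ labels. Number the transfers of all passages consecutively $0,\ldots,T-1$, and let $\lambda_t$ be the label of transfer $t$. The labels have the following property.

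> **(A)** If $s<t$ and $\lambda_s=\lambda_t$, with first entry $j$, then the vector of components $1,\ldots,j-1$ is lexicographically strictly larger during transfer $t$ than during transfer $s$.

Indeed, the two transfers belong to different passages, starting from $v$ and from a lexicographically larger $\hat v$, with $\hat v_j=v_j$. The vector $v$ is the last member of $W$ that begins with $(v_1,\ldots,v_j)$. So $v$ and $\hat v$ differ before component $j$.

Let $\lambda_t$ be a blank symbol for $t<0$ and for $t\ge T$, and put $g_t=(\lambda_t,\lambda_{t+1})$. There are at most $((mB)^2+1)^2\le(B+1)^q$ such pairs. Encode them injectively by strings of $q$ digits from $\{0,\ldots,B\}$.

*The auxiliary activities.* A *dial* with $d$ cells consists of $2d$ consecutive activities, grouped into $d$ consecutive pairs called cells. It holds $2B$ units. In position $0$, its last cell is full.

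A *tick* advances the position by one. It consists of two exchanges, which move one unit from each activity of the last nonempty cell to the corresponding activity of the preceding cell. The positions are thus $0,\ldots,(d-1)B$. A tick lowers no partial sum, and it raises the partial sum at the boundary between the two cells by 2. Any position can be changed into any other by at most $2B$ transfers within the dial.

A *register* consists of $2q$ dials of two cells each. It shows a string of $q$ digits by using two dials for each digit $a$, in positions $a$ and $B-a$. A *clock* is a dial with $8q+7$ cells. A *module* consists of one register and one clock, and has $24q+14$ activities. The last $\ell$ activities form three modules, indexed modulo 3.

*The sequence.* Initially the main block is the first member of $W$ and all clocks are at $0$. The registers of modules $-1,0,1$ show $g_{-1},g_0,g_0$, respectively. *Stage* $t$, for $t=0,\ldots,T-1$, consists of

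- transfer $t$ of the main block, followed by
- the transfers that set the register of module $t+1$ to $g_{t+1}$ and its clock to $0$.

Every transfer of stage $t$ is executed as

$$\text{addition},\quad\text{tick},\quad\text{deletion},\quad\text{tick},$$

with both ticks on the clock of module $t$. A stage has at most $1+2B(2q+1)\le(4q+3)B$ transfers, and hence at most $(8q+6)B$ ticks. The clock starts the stage at $0$, so it has room for them.

All resulting points $z^0,z^1,\ldots$ lie in $Q$, and their totals take two consecutive values. The register of module $t$ shows $g_t$ throughout stages $t$ and $t+1$.

*Verification.* Suppose that $z^\tau\trianglelefteq z^\sigma$ with $\sigma<\tau$, and let $s\le t$ be the stages of $z^\sigma$ and $z^\tau$.

For a point $z^\rho$ between the addition and the deletion of a transfer, let $w^\rho$ be $z^\rho$ without the added unit. For other points let $w^\rho=z^\rho$. In the vectors $w^\rho$, the main block and each dial have constant totals. Moreover,

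$$P_i(w^\tau)\le P_i(z^\tau)\le P_i(z^\sigma)\le P_i(w^\sigma)+1\qquad(i\in E).\tag{2}$$

*Case 1:* $t\le s+1$. If only exchanges occur between $z^\sigma$ and $z^\tau$, some partial sum has strictly increased, a contradiction. Otherwise, since the two totals are equal, at least two additions or deletions occur between them. The tick following the first of these therefore lies entirely between $z^\sigma$ and $z^\tau$. It raises some partial sum inside its clock by 2.

No addition or deletion affects that clock between $z^\sigma$ and $z^\tau$. To see this, note that all additions and deletions in the interval belong to the stage of the tick or to the next stage. The clock is not reset until the stage after these two. Hence this partial sum is larger by at least 2 in $w^\tau$ than in $w^\sigma$, contradicting (2).

*Case 2:* $t\ge s+2$. There are $s'\in\{s-1,s\}$ and $t'\in\{t-1,t\}$ that are congruent modulo 3, and they satisfy $s'<t'$. The same register shows $g_{s'}$ at $z^\sigma$ and $g_{t'}$ at $z^\tau$.

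If these pairs differ, then some digit differs. One of its two dials is in a higher position at $z^\tau$ than at $z^\sigma$, which contradicts (2).

So $g_{s'}=g_{t'}$. Neither entry is blank, since $t'$ and $s'+1$ both lie in $\{0,\ldots,T-1\}$. Let $j$ be the smaller of the first entries of the two labels. Components $1,\ldots,j-1$ are constant during stages $s'$ and $s'+1$, and also during stages $t'$ and $t'+1$. Apply (A) to the label that attains $j$. It shows that these components are lexicographically strictly larger in $z^\tau$ than in $z^\sigma$. At the first index $i$ where they differ, $P_i(z^\tau)>P_i(z^\sigma)$, a contradiction.

Lemma 5 now applies. The main block takes every value in $W$, so the sequence visits at least $|W|$ points. ∎

Let $L(n,B)$ be the greatest length of an improving sequence, over all concave orders and all polymatroids contained in $Q$. Define $L_1(n,B)$ likewise for sequences without exchanges.

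**Corollary 1** (Main result).

(i) $(B+1)^n/(nB+1)^{403}\le L(n,B)+1\le(B+1)^n$.

(ii) $H_n-\lceil n/2\rceil\le L_1(n,1)\le H_n+n$.

(iii) *For fixed $n$, $L_1(n,B)=\Theta(B^{\lceil n/2\rceil})$.*

**Proof.** The lower bounds follow from Theorems 1 and 3 and Lemma 2, with $F=Q$. The upper bound in (i) holds because an improving sequence repeats no point. The other upper bounds are Theorem 2. ∎

## 4. Conditions That Ensure Short Sequences

The examples depend on two freedoms. Whether a unit is worth adding may depend on the other activities, and the sequence may pass over a better move. Removing either freedom gives a polynomial bound. In this section, put $U=nB$ and number the units $1,\ldots,U$ in the order of Lemma 1.

The first bound uses the standard device of replacing values by ranks; see, for example, Ackermann, Röglin and Vöcking (2008).

**Proposition 1.** *If $R$ is strongly concave, every improving sequence in $Q$ has length at most $U(U+1)/2$.*

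**Proof.** By (R1) and (R6), $x+e^i>_Rx$ holds if and only if $(x_i+1)e^i>_Rx_ie^i$. Call the unit $(i,x_i+1)$ *positive* in this case.

A unit earlier than a positive unit is positive. This follows from (R1) if the two units belong to the same activity. Otherwise it follows from Lemma 1, applied at a point where either unit can be added. Thus the positive units are $1,\ldots,\theta$ for some $\theta\ge0$.

Give unit $p$ the weight $\theta+1-p$ if $p\le\theta$, and $\theta-p$ otherwise. An improving addition adds a positive weight, and an improving deletion removes a negative one. An improving exchange replaces a unit by an earlier one, by Lemma 1. Each move therefore raises the total weight held by at least 1. The range of that total is the sum of the absolute weights, which is at most $U(U+1)/2$. ∎

For $B=1$, a linear objective with strictly decreasing positive coefficients attains this bound. Insert each unit at activity $n$ and move it forward one activity at a time.

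Call an addition *greedy* if it adds the earliest unit that can feasibly be added, and a deletion *greedy* if it removes the latest unit held. By Lemma 1, these are a best feasible addition and a best deletion. They are the only best ones when $R$ has no ties on $F$.

**Proposition 2.** *Let $R$ be concave and let $F\subseteq Q$ be a polymatroid. An improving sequence with greedy additions and deletions, and arbitrary improving exchanges, has length at most $(U^3+5U)/6$.*

**Proof.** Let $p_1(z)<p_2(z)<\cdots$ be the units held by $z$. We show by induction along the sequence that each $p_k$ is nonincreasing over the points at which it is defined.

An improving exchange increases no $p_k$. A greedy deletion leaves the remaining $p_k$ unchanged. An addition to a point $z$ of total $k-1$ increases none of $p_1,\ldots,p_{k-1}$.

It remains to compare the new $p_k$ with $p_k(y)$ for an earlier point $y$ of total at least $k$. The first $k$ units of $y$ form a feasible vector. By the augmentation property of polymatroids (Edmonds 1970), one of these units can feasibly be added to $z$. So the unit actually added is at most $p_k(y)$. By induction, $p_l(z)\le p_l(y)<p_k(y)$ for $l<k$. Hence the new $p_k$ is at most $p_k(y)$.

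Since no point is repeated, $p_1+\cdots+p_k$ strictly decreases over the successive points of total $k$. There are therefore at most $k(U-k)+1$ such points. Summing over $k=0,\ldots,U$ and subtracting one gives the bound. ∎

## 5. Concluding Remarks and Related Problems

Concavity suffices for local improvement to end at a global optimum of a polymatroid, but the method may first visit a fraction $(nB+1)^{-O(1)}$ of the feasible region. Strong concavity reduces the number of moves to $O(n^2B^2)$. The two conditions thus give the same optimality criterion but very different bounds on convergence.

Our lower bounds concern the choice of moves. The optimization problems themselves are easy, since marginal allocation solves each example in at most $nB$ steps. Proposition 2 also excludes such examples for steepest ascent when there are no ties. The function in Theorem 1 is an explicit quadratic. The function in Theorem 3 is defined through its sequence, and we have not tried to minimize the constant $c$.

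Three questions remain open here. The first is the exact exponent of $B$ in $L(n,B)$ for fixed $n$. The second is whether Theorem 3 holds for quadratic objectives. The third is whether choosing uniformly at random among all improving moves takes an expected number of steps polynomial in $nB$ for every concave order.
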